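# A maximum principle for the range of a subdifferential and the exactness of the Brézis–Haraux approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper convex lower semicontinuous function on a real Banach space $X$. We prove that the range of $\partial f$ has no holes: if it contains the boundary of a bounded open subset of $X^*$, then it contains that subset. More precisely, every functional outside the range is an endpoint of arbitrarily long segments that miss the range. We also prove a maximum principle for the distance from the subgradients of $f^*$ to $X$, with constant $1$ in separable spaces and with the optimal constant $2$ in general. James's weak compactness theorem and its extension to functions with a surjective subdifferential are special cases. Under a closedness-type constraint qualification, we deduce that the Brézis–Haraux formula for the interior of the range of $\partial(f\circ A)$ has no exceptions as soon as its set of exceptions contains no segment or is Haar null.

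*Key words and phrases.* Subdifferential, range of an operator, Brézis–Haraux approximation, James's theorem, maximum principle

*AMS subject classifications.* 47H05, 46N10, 46B10

## 1 Introduction

The theorem of Brézis and Haraux ([3]) says that, for suitable monotone operators on a Hilbert space, the range of the sum and the sum of the ranges have the same closure and the same interior. The statement about interiors is the one that produces solutions. It extends to compositions with linear mappings in reflexive spaces (Pennanen, [15]), but in general Banach spaces one has to pass to the bidual (Riahi, [18]). For a proper convex lower semicontinuous function $f$ and a linear continuous mapping $A$ defined on a Banach space $X$, Boţ, Grad and Wanka ([1]) proved, under a weak constraint qualification, that

$$\operatorname{int}R(\partial(f\circ A))\subseteq \operatorname{int}A^*(R(\partial f))\subseteq \operatorname{int}D(\partial(f\circ A)^*). \tag{1}$$

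Using an example of Fitzpatrick ([16]) in which the interior of the range of a subdifferential is not convex, they showed that the two outer sets can differ. This leaves two questions. What can the range of a subdifferential omit, if convexity no longer restricts it? And when is the first inclusion in (1) an equality?

The known restrictions go back to James ([9]): a bounded closed convex set is weakly compact if every functional attains its supremum on it. Orihuela and Ruiz Galán ([14]), Saint Raymond ([19]) and Moors ([12]) extended this to functions with a surjective subdifferential. Cascales, Kalenda and Spurný ([4]) gave a quantitative version for sets. Cascales, Orihuela and Pérez ([5]) considered attainment on certain open cones, and Delbaen and Orihuela ([6]) considered attainment on Mackey open sets. Closest to our work is a theorem of Moors and White ([13, Section 4.3]): if a continuous convex function on an open convex subset of $X^*$ has a subgradient in $X$ at every point, then all its subgradients lie in $X$. In each of these results the hypothesis concerns a whole open set of functionals.

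We show that one functional on each ray is enough, and that attainment then spreads to points where it was not assumed. For every proper convex lower semicontinuous function $f$ on any Banach space, the following hold.

- If a bounded subset of $R(\partial f)$ meets every ray from $x^*$, then $x^*\in R(\partial f)$. In particular, if $R(\partial f)$ contains a sphere, it contains the ball.
- From every point outside $R(\partial f)$ start segments of any prescribed length that miss $R(\partial f)$. If $f$ has a bounded domain and is bounded on it, a whole ray can be found. In general it cannot.
- For a bounded open set $U\subseteq X^*$ whose boundary lies in $D(\partial f^*)$,
$$\sup_{x^{**}\in\partial f^*(U)}\operatorname{dist}(x^{**},X)\le 2\sup_{y^*\in \operatorname{bd}U}\ \inf_{y^{**}\in\partial f^*(y^*)}\operatorname{dist}(y^{**},X).$$
The factor $2$ is optimal in general and can be omitted when $X$ is separable.

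These facts cannot be seen in finite-dimensional sections of the range, which in a non-reflexive space can be arbitrary closed sets. Our proofs use the function $f$ throughout, and we make no claim about monotone operators that are not subdifferentials.

Section 2 collects notation and standard facts. Section 3 contains the main theorems and examples showing their limits. Section 4 gives necessary and sufficient conditions for equality in the first inclusion of (1). Section 5 treats an optimization problem and a complementarity problem, and corrects an existence statement from [1].

## 2 Preliminaries

All Banach spaces are real and non-zero. We regard $X$ as a subspace of $X^{**}$ and write $B$, $B^*$, $B^{**}$ for the closed unit balls. The symbols int, cl, bd and $\overline{\operatorname{co}}$ (closed convex hull) refer to the norm topology. We put

$$d(x^{**})=\inf_{x\in X}\|x^{**}-x\|,\qquad \kappa=\begin{cases}1,&\text{if $X$ is separable},\\ 2,&\text{otherwise}.\end{cases}$$

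A *ray from* $x^*$ is a set $\{x^*+tv:t>0\}$ with $v\in X^*\setminus\{0\}$. It does not contain $x^*$. Auxiliary elements of $X^*$ are often written without a star.

For a proper function $f:X\to\overline{\mathbb R}$ we use

- its *conjugate* $f^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\}$, and the conjugate $f^{**}$ of $f^*$, defined on $X^{**}$;
- the *range* $R(\partial f)$ of its subdifferential, which is the set of all $x^*$ for which $f-x^*$ attains its minimum on $X$;
- for $\varepsilon\geq0$, the set $\partial_\varepsilon f^*(x^*)=\{x^{**}\in X^{**}:f^{**}(x^{**})+f^*(x^*)\le\langle x^{**},x^*\rangle+\varepsilon\}$;
- the subdifferential $\partial f^*=\partial_0f^*$ and its domain $D(\partial f^*)$.

The indicator function of a set $C$ is $\delta_C$. For convex lower semicontinuous $f$, the inverse of $\partial f^*$ is Gossez's closure $\overline{\partial f}$ ([7]). Thus $d$ measures how far a solution of $x^*\in\overline{\partial f}(x^{**})$ is from the original space.

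**Proposition 1.** (see [21]) *Let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous.*

*(i) One has $x^*\in\partial f(x)$ if and only if $x\in\partial f^*(x^*)$. Hence $x^*\in R(\partial f)$ if and only if $\partial f^*(x^*)$ meets $X$.*

*(ii) The interior and the algebraic interior of $\operatorname{dom}f^*$ coincide. If $x^*$ belongs to this set, then $\partial f^*(x^*)$ is non-empty and weak\* compact, and $f-x^*\ge r\|\cdot\|-r'$ for some $r,r'>0$.*

*(iii) Every $x^{**}\in X^{**}$ is the weak\* limit of a net $(x_i)$ in $X$ with $f(x_i)\to f^{**}(x^{**})$.*

*Moreover, every proper convex weak\* lower semicontinuous function on $X^*$ is the conjugate of such an $f$.*

*Remark 1.* We need two consequences of Proposition 1.

(a) If every ray from $x^*$ meets $\operatorname{dom}f^*$, then $x^*\in\operatorname{int}\operatorname{dom}f^*$. Indeed, by convexity $x^*$ is an algebraic interior point.

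(b) If $x^*\in\operatorname{int}\operatorname{dom}f^*$ and $\partial f^*(x^*)\subseteq X$, then every minimizing sequence of $f-x^*$ has a weakly convergent subsequence. Such a sequence is bounded by (ii). Its weak\* cluster points lie in $\partial f^*(x^*)\subseteq X$, since $f^{**}$ is weak\* lower semicontinuous. So the Eberlein–Šmulian theorem applies.

**Proposition 2.** ([2]) *Let $Y$ be a Banach space, $A:X\to Y$ linear and continuous, and $f:Y\to\overline{\mathbb R}$ proper, convex and lower semicontinuous with $f\circ A$ proper. Assume that*

$$(CQ)\qquad \{(A^*y^*,r):f^*(y^*)\le r\}\ \text{ is weak}^*\text{ closed in }X^*\times\mathbb R .$$

*Then $\partial(f\circ A)=A^*\circ\partial f\circ A$, and $(f\circ A)^*(x^*)=\min\{f^*(y^*):A^*y^*=x^*\}$ whenever the left-hand side is finite.*

**Definition 1.** (cf. [8]) A subset of $X^*$ is *Haar null* if it is contained in a Borel set all of whose translates are null for some fixed Borel probability measure with norm compact support.

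## 3 A maximum principle for the range of a subdifferential

We have to find a single direction in which a whole interval of perturbed problems has no solution. As in the usual proofs of James's theorem, this direction is an infinite convex combination of a sequence of functionals, corrected by a weak\* cluster point. The first two lemmas are forms of devices from those proofs (Pryce [17], Simons [20], Moors and White [13]). The new step is Lemma 3.

For a sequence $(u_n)_{n\ge1}$ in $B^*$, let $G(u_n)$ be the intersection, over all $n$, of the weak\* closed convex hulls of $\{u_m:m\ge n\}$. This is a non-empty subset of $B^*$. It is unaffected by changing finitely many terms, and it can only shrink on passing to a subsequence. We call $(u_n')$ a *convex subsequence* of $(u_n)$ if $u_n'\in\operatorname{co}\{u_m:m\ge n\}$ for all $n$. This relation is transitive.

**Lemma 1.** *Let $\psi_1,\psi_2,\dots$ be bounded functions on $B^*$, each a supremum of weak\* continuous affine functions. Every sequence in $B^*$ has a subsequence $(u_n)$ such that each $\psi_i$ is constant on $G(u_n)$.*

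**Proof.** Take a sequence $(u_n)$, one function $\psi$ and $\varepsilon>0$. Let $m$ be the supremum of $\psi$ on $G(u_n)$. Some weak\* continuous affine function $\ell\le\psi$ exceeds $m-\varepsilon$ at a point of $G(u_n)$. Hence $\ell(u_n)>m-\varepsilon$ for infinitely many $n$. Keep only these terms. On the new set $G$ we have $m-\varepsilon\le\ell\le\psi\le m$. A diagonal argument over all $\psi_i$ and all $\varepsilon=1/j$ finishes the proof. $\square$

**Lemma 2.** *Let $\Psi$ be a family of bounded, convex, norm continuous functions on $B^*$ which is totally bounded in the supremum norm, and let $\varepsilon>0$. Every sequence in $B^*$ has a convex subsequence on whose closed convex hull each $\psi\in\Psi$ has oscillation at most $\varepsilon$.*

**Proof.** First consider one function $\psi$. The numbers $m_n=\inf\psi(\operatorname{co}\{u_i:i\ge n\})$ increase to a finite limit $m$. Choose $n_0$ with $m_{n_0}>m-\varepsilon/2$. Then choose $u_n'\in\operatorname{co}\{u_i:i\ge n+n_0\}$ with $\psi(u_n')<m+\varepsilon/2$. On $\overline{\operatorname{co}}\{u_n':n\geq 1\}$ we have $|\psi-m|\le\varepsilon/2$. In general, apply this successively, with $\varepsilon/3$, to the members of a finite $\varepsilon/3$-net of $\Psi$. $\square$

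The next lemma is an inequality of Simons type that holds uniformly in a parameter $\alpha$ ranging over the whole real line. Lemma 2 controls only a bounded interval of parameters at a time. We handle large $|\alpha|$ by comparison with $\alpha=\pm\infty$. For each $\alpha$ this leaves at most one uncontrolled step in the construction, and the weights are chosen so that a single step costs little.

**Lemma 3.** *Let $C\subseteq X\times\mathbb R$ be non-empty and bounded, and put*
$$p(v,\alpha)=\sup\{\langle v,x\rangle+\alpha r:(x,r)\in C\},\qquad (v,\alpha)\in X^*\times\mathbb R .$$
*Let $(u_n)$ be a sequence in $B^*$, let $K\subseteq X^*$ be non-empty and norm compact, and let $\eta>0$. Then there are $a\in\overline{\operatorname{co}}\{u_n:n\ge1\}$ and $c\in G(u_n)$ such that $z=a-c$ satisfies*
$$p(k+z,\alpha)-p(k,\alpha)\le(1+\|c\|)\,d(w^{**})+\eta \tag{2}$$
*for all $\alpha\in\mathbb R$, all $k\in K$ and every subgradient $w^{**}\in X^{**}$ of $p(\cdot,\alpha)$ at $k+z$.*

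**Proof.** Let $L>0$ bound $\|x\|$ and $|r|$ on $C$, and set $p_\alpha=p(\cdot,\alpha)-p(0,\alpha)$. Each $p_\alpha$ is convex and $L$-Lipschitz, and $|p_\alpha-p_{\alpha'}|\le2L|\alpha-\alpha'|$. For $\alpha>0$,
$$p_{\pm\alpha}(v)=\alpha\,[\,p(v/\alpha,\pm1)-p(0,\pm1)\,]$$
is a difference quotient of a convex function, so it is non-increasing in $\alpha$. Denote its limit as $\alpha\to+\infty$ by $p_{\pm\infty}(v)$. The functions $p_{\pm\infty}$ are convex and $L$-Lipschitz, and the convergence is uniform on norm compact sets.

*Step 1. Making the choice of a cluster point irrelevant.* Let $Z$ be the closed linear span of $K\cup\{u_n:n\ge1\}$, which is separable. Apply Lemma 1 to the functions $c\mapsto p_\alpha(y-\lambda c)$, where $(\alpha,y,\lambda)$ runs through a countable dense subset of $\mathbb R\times Z\times\mathbb R$. Pass to the resulting subsequence and write $G=G(u_n)$. By continuity in $(\alpha,y,\lambda)$,
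$$p_\alpha(y-\lambda c)=p_\alpha(y-\lambda c')\qquad\forall\,\alpha,\lambda\in\mathbb R,\ y\in Z,\ c,c'\in G. \tag{3}$$
Fix some $e\in G$.

*Step 2. The construction.* Put $\varepsilon=\eta/4$ and choose $\theta\in(0,1)$ with $4L(1-\theta)\le\varepsilon$. Start with $s_0=0$ and the sequence $(u_n)$. At stage $j=0,1,\dots$, with $s_j\in X^*$ given, make the following three choices.

First choose $\alpha_j\ge j+1$, larger than its predecessors, such that
$$p_{\pm\alpha}(k+s_j)\le p_{\pm\infty}(k+s_j)+\varepsilon\theta^j\qquad\forall\,\alpha\ge\alpha_j,\ k\in K. \tag{4}$$
Let $I_j=[-\alpha_j,\alpha_j]\cup\{\pm\infty\}$.

Next, the functions
$$b\mapsto p_\alpha\big(k+s_j+\theta^j(b-e)\big),\qquad(\alpha,k)\in I_j\times K, \tag{5}$$
form a totally bounded family on $B^*$. By Lemma 2, replace the current sequence by a convex subsequence $(u_n^j)_n$ such that all these functions have oscillation at most $\varepsilon2^{-j-1}\theta^{j+1}$ on $D_j=\overline{\operatorname{co}}\{u_n^j:n>j\}$.

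Finally, pick $b_j\in D_j$ and put $s_{j+1}=s_j+(1-\theta)\theta^j(b_j-e)$.

The sets $D_j$ decrease, and $D_j\subseteq\overline{\operatorname{co}}\{u_n:n>j\}$. Define
$$a_j=(1-\theta)\sum_{i\ge j}\theta^{i-j}b_i\in D_j,\qquad a=a_0,\qquad \tilde z=a-e .$$
Then $\tilde z=s_j+\theta^j(a_j-e)$ for every $j$.

*Step 3. The estimate.* Fix $k\in K$. For $\alpha\in[-\infty,+\infty]$ put
$$\gamma_j(\alpha)=\theta^{-j}\big[p_\alpha(k+\tilde z)-p_\alpha(k+s_j)\big],$$
so that $|\gamma_j(\alpha)|\le2L$. We establish three inequalities.

Suppose that $\alpha\in I_j$. We have $s_{j+1}=\theta s_j+(1-\theta)(s_j+\theta^j(b_j-e))$. Use convexity and compare the values of (5) at $b_j$ and $a_j$. This gives
$$p_\alpha(k+s_{j+1})\le\theta p_\alpha(k+s_j)+(1-\theta)p_\alpha(k+\tilde z)+\varepsilon2^{-j-1}\theta^{j+1},$$
that is,
$$\gamma_{j+1}(\alpha)\ge\gamma_j(\alpha)-\varepsilon2^{-j-1}\qquad(\alpha\in I_j). \tag{6}$$
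In particular, $\gamma_j(\pm\infty)\ge\gamma_0(\pm\infty)-\varepsilon$ for all $j$.

For arbitrary $\alpha$, the Lipschitz property gives $\theta\gamma_{j+1}(\alpha)\ge\gamma_j(\alpha)-2L(1-\theta)$. Adding $(1-\theta)\gamma_{j+1}(\alpha)\ge-2L(1-\theta)$, we get
$$\gamma_{j+1}(\alpha)\ge\gamma_j(\alpha)-\varepsilon . \tag{7}$$

Now let $\alpha\ge\alpha_j$. Using (4), $p_\alpha\ge p_{+\infty}$ and $\theta^{-j}\ge1$, we obtain
$$\begin{aligned}
\gamma_j(\alpha)&\ge\theta^{-j}\big[p_\alpha(k+\tilde z)-p_{+\infty}(k+\tilde z)\big]+\gamma_j(+\infty)-\varepsilon\\
&\ge p_\alpha(k+\tilde z)-p_{+\infty}(k+\tilde z)+\gamma_0(+\infty)-2\varepsilon\\
&=p_\alpha(k+\tilde z)-p_{+\infty}(k)-2\varepsilon\ \ge\ \gamma_0(\alpha)-2\varepsilon .
\end{aligned}$$
The case $\alpha\le-\alpha_j$ is symmetric. Thus
$$\gamma_j(\alpha)\ge\gamma_0(\alpha)-2\varepsilon\qquad(|\alpha|\ge\alpha_j). \tag{8}$$

Let $\alpha\in\mathbb R$. If $|\alpha|\le\alpha_0$, then (6) applies at every stage. Otherwise $\alpha_j<|\alpha|\le\alpha_{j+1}$ for some $j$. In that case use (8) at stage $j$, then (7) once, and then (6) at all later stages. In both cases,
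$$\gamma_i(\alpha)\ge\gamma_0(\alpha)-\eta\qquad\text{for all sufficiently large }i. \tag{9}$$

*Step 4. Conclusion.* Let $c$ be a weak\* cluster point of $(a_i)$. Then $c\in G$. Put $z=a-c$. We have
$$k+\tilde z=(k+a)-e,\qquad k+s_i=(k+a-\theta^ia_i)-(1-\theta^i)e,$$
so by (3) we may replace $e$ by $c$ in $\gamma_i(\alpha)$ for real $\alpha$. Consequently $\gamma_0(\alpha)$ is the left-hand side of (2), and for every $x\in X$,
$$\begin{aligned}
\gamma_i(\alpha)&=\theta^{-i}\big[p_\alpha(k+z)-p_\alpha(k+z-\theta^i(a_i-c))\big]\\
&\le\langle w^{**},a_i-c\rangle\le\langle a_i-c,x\rangle+(1+\|c\|)\|w^{**}-x\| .
\end{aligned}$$
Since $\liminf_i\langle a_i-c,x\rangle\le0$, inequality (2) follows from (9) on taking the infimum over $x$. $\square$

The sequence to which we apply Lemma 3 comes from the classical double limit construction.

**Lemma 4.** *Let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, with bounded sublevel sets. Let $x^{**}\in\operatorname{dom}f^{**}$, let $d(x^{**})/2<\delta'<d(x^{**})$, and let $W\subseteq X$ be weakly compact. There are sequences $(u_n)$ in $B^*$ and $(y_n)$ in $X$, with $f(y_n)\le f^{**}(x^{**})+1/n$, such that whenever $a\in\overline{\operatorname{co}}\{u_n:n\ge1\}$, $c\in G(u_n)$ and $z=a-c$, one has*
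$$\tfrac12\le\|z\|\le1+\|c\|\le\kappa,\qquad |z|\le1\ \text{on }W,\qquad\liminf_n\langle z,y_n\rangle\ge\delta'.$$

**Proof.** Choose $x_0\in X$ with $\|x^{**}-x_0\|<2\delta'$. Let $(x_n)_{n\ge1}$ be dense in $X$ if $X$ is separable, and let $x_n=0$ for $n\geq 1$ otherwise. We construct $u_n$, $y_n$ and auxiliary points $y_n'$ by induction.

Let $W_n$ be the closed absolutely convex hull of $W$, the points $x_0,\dots,x_n$, and the points $y_m,y_m'$ with $m<n$. It is weakly compact by Krein's theorem. Put $\lambda=n(\|x^{**}\|+1)$. The weak\* compact convex set $\lambda W_n+\delta'B^{**}$ does not contain $x^{**}$. Hence there is $u_n\in X^*$ of norm one with
$$\langle x^{**},u_n\rangle>\delta'+\lambda\sup_{W_n}|u_n| .$$
It follows that $|u_n|\le1/n$ on $W_n$, that $\langle x^{**},u_n\rangle>\delta'$, and that $\langle x^{**}-x_0,u_n\rangle>\delta'$.

By Proposition 1(iii) and Goldstine's theorem, there are $y_n,y_n'\in X$ with
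$$f(y_n)\le f^{**}(x^{**})+1/n,\qquad\|y_n'\|\le2\delta',\qquad\langle u_m,y_n\rangle>\delta',\quad\langle u_m,y_n'\rangle>\delta'\quad(m\le n).$$
This completes the induction.

Every $c\in G(u_n)$ vanishes on all the sets $W_n$. In particular, $c=0$ if $X$ is separable, and $|z|=|a|\le1$ on $W$. Since $(y_n)$ and $(y_n')$ are bounded, approximating $a$ by finite convex combinations gives $\liminf_n\langle z,y_n\rangle\ge\delta'$ and $\liminf_n\langle z,y_n'\rangle\ge\delta'$. The last inequality yields $\|z\|\ge1/2$. $\square$

We can now show that a subgradient of $f^*$ lying outside $X$ forces all subgradients along a suitable segment to stay away from $X$.

**Theorem 1.** *Let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous. Let $x^*\in\operatorname{int}\operatorname{dom}f^*$, $\varepsilon\ge0$, $x^{**}\in\partial_\varepsilon f^*(x^*)$ and $0<\delta<d(x^{**})$. Let $0<\tau<+\infty$; if $\operatorname{dom}f$ is bounded and $f$ is bounded on it, $\tau=+\infty$ is also allowed.*

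*Then there is $\sigma\in(0,1]$ with the following property. For every weakly compact $W\subseteq X$ and every non-empty norm compact $K\subseteq\sigma B^*$, there is $z\in X^*$ such that $\frac12\le\|z\|\le\kappa$, $|z|\le1$ on $W$, and*
$$\kappa\,d(y^{**})\ge\delta-\frac{\varepsilon}{t} \tag{10}$$
*for all real $t$ with $0<t\le\tau$, all $k\in K$ and all $y^{**}\in\partial f^*(x^*+t(z+k))$.*

**Proof.** Replacing $f$ by $f-x^*+f^*(x^*)$, we may assume that $x^*=0$ and $\inf f=0$. Then $f^{**}\ge0$ and $f^{**}(x^{**})\le\varepsilon$. Choose $\delta'$ with $\max\{\delta,d(x^{**})/2\}<\delta'<d(x^{**})$, and put $\eta=(\delta'-\delta)/3$.

For $N>0$ let
$$\omega(x)=\frac{N}{N+f(x)}\in(0,1],\qquad x\in\operatorname{dom}f.$$
If $\tau<+\infty$, fix $N\ge\tau\delta'$. If $\tau=+\infty$, fix $N$ so large that $\omega\ge1-\eta/\delta'$ on $\operatorname{dom}f$. In the spirit of [12], we pass to the set
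$$C=\{(\omega(x)x,\ \omega(x)):x\in\operatorname{dom}f\},$$
with support function $p$ as in Lemma 3. By Proposition 1(ii), the numbers
$$L=\sup_{x\in\operatorname{dom}f}\omega(x)\|x\|,\qquad M=\sup\{\|x\|:f(x)\le\varepsilon+1\}$$
are finite. In particular, $C$ is bounded. Choose $\sigma\in(0,1]$ with $\sigma(L+M)\le\eta$.

Given $W$ and $K$, take $(u_n)$ and $(y_n)$ from Lemma 4, and then $z=a-c$ from Lemma 3. Only (10) remains to be proved. Let $t$, $k$, $y^{**}$ be as in the statement, and put
$$v=z+k,\qquad s=f^*(tv)\in\mathbb R,\qquad\alpha=\frac{N-s}{t},\qquad\mu=\frac{N}{N+f^{**}(y^{**})}\in(0,1].$$

For $x\in\operatorname{dom}f$ we have $t(\langle v,x\rangle+\alpha)\le N+f(x)$, so $p(v,\alpha)\le N/t$. On the other hand, Proposition 1(iii) gives
$$p(v',\alpha)\ge\mu\,(\langle y^{**},v'\rangle+\alpha)\qquad\forall v'\in X^*.$$
At $v'=v$ the right-hand side equals $N/t$, because $\langle y^{**},tv\rangle=s+f^{**}(y^{**})$. Hence $p(v,\alpha)=N/t$, and $\mu y^{**}$ is a subgradient of $p(\cdot,\alpha)$ at $v$. Since $d(\mu y^{**})\le d(y^{**})$ and $p(k,\alpha)\le p(0,\alpha)+\sigma L$, inequality (2) yields
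$$\frac Nt-p(0,\alpha)\le\kappa\,d(y^{**})+\eta+\sigma L. \tag{11}$$

Next, $s\ge t\langle v,y_n\rangle-f(y_n)$ and $\|y_n\|\le M$ for all $n$. By Lemma 4,
$$\frac st\ge\beta:=\delta'-\sigma M-\frac\varepsilon t .$$
Note that $\beta\le\delta'$. The left-hand side of (11) is at least $\beta-\eta$ in each of the following cases.

- If $\alpha\ge0$, then $p(0,\alpha)\le\alpha$, so it is at least $s/t\ge\beta$.
- If $\alpha<0$ and $\tau<+\infty$, then $p(0,\alpha)\le0$, so it is at least $N/\tau\ge\delta'\ge\beta$.
- If $\alpha<0$ and $\tau=+\infty$, then $p(0,\alpha)\le(1-\eta/\delta')\alpha$, so it is at least $(1-\eta/\delta')s/t\ge\beta-\eta$.

Therefore $\kappa\,d(y^{**})\ge\delta'-2\eta-\sigma(L+M)-\varepsilon/t\ge\delta-\varepsilon/t$. $\square$

The maximum principle follows.

**Theorem 2.** *Let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous. Let $S\subseteq X^*$ be a bounded set that meets every ray from $x^*\in X^*$. Assume that $S\subseteq D(\partial f^*)$ and that, for some $m\in[0,+\infty)$,*
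$$\inf\{d(y^{**}):y^{**}\in\partial f^*(y^*)\}\le m\qquad\forall y^*\in S.$$
*Then $x^*\in\operatorname{int}\operatorname{dom}f^*$, and*

*(i) $d(x^{**})\le\kappa m$ for all $x^{**}\in\partial f^*(x^*)$;*

*(ii) if $\|y^*-x^*\|\ge\rho>0$ for all $y^*\in S$, then $d(x^{**})\le\kappa(m+\varepsilon/\rho)$ for all $\varepsilon\ge0$ and $x^{**}\in\partial_\varepsilon f^*(x^*)$.*

*If $x^*\in\operatorname{int}\operatorname{dom}f^*$ is assumed, it suffices that $S$ meets those rays whose unit direction $v$ satisfies $|v|\le1$ on a fixed weakly compact set $W\subseteq X$.*

**Proof.** The first assertion is Remark 1(a). Take $W=\{0\}$ if no set $W$ is given. Let $x^{**}\in\partial_\varepsilon f^*(x^*)$ and $0<\delta<d(x^{**})$. Choose $\tau>0$ with $S\subseteq x^*+(\tau/2)B^*$, and apply Theorem 1 with $K=\{0\}$ and the weakly compact set $2W$.

Since $\|z\|\ge1/2$, the direction $z/\|z\|$ is bounded by $1$ on $W$. Hence $x^*+tz\in S$ for some $t>0$, and necessarily $t\le\tau$. By (10), $\delta\le\kappa m+\varepsilon/t$. For $\varepsilon=0$ this proves (i), on letting $\delta$ increase to $d(x^{**})$. In case (ii) we also have $\rho\le t\|z\|\le\kappa t$, so $\varepsilon/t\le\kappa\varepsilon/\rho$, and we conclude in the same way. $\square$

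Every ray from a point of a bounded open set meets the boundary of that set. So (i) gives the inequality stated in the introduction. With $m=0$ and Proposition 1 we obtain the absence of holes.

**Corollary 1.** *Let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous. If a bounded subset of $R(\partial f)$ meets every ray from $x^*$, then $x^*\in R(\partial f)$ and $\partial f^*(x^*)$ is a weakly compact subset of $X$. In particular, for every bounded open set $U\subseteq X^*$,*
$$\operatorname{bd}U\subseteq R(\partial f)\quad\Longrightarrow\quad\operatorname{cl}U\subseteq R(\partial f).$$

Theorem 1 also describes the complement of the range.

**Corollary 2.** *Let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $x^*\notin R(\partial f)$.*

*(i) For every $r>0$, some segment of length $r$ with endpoint $x^*$ misses $R(\partial f)$.*

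*(ii) If $\operatorname{dom}f$ is bounded and $f$ is bounded on it, some ray from $x^*$ misses $R(\partial f)$.*

*(iii) If $x^*\in\operatorname{int}\operatorname{dom}f^*$ and $V$ is a neighborhood of $x^*$, there is $r>0$ such that $V\setminus R(\partial f)$ contains a translate of every norm compact subset of $rB^*$. In particular, $V\setminus R(\partial f)$ is not Haar null.*

**Proof.** If $x^*\notin\operatorname{int}\operatorname{dom}f^*$, then by Remark 1(a) some ray from $x^*$ misses $\operatorname{dom}f^*\supseteq R(\partial f)$.

Otherwise pick $x^{**}\in\partial f^*(x^*)$. It is not in $X$, so Theorem 1 applies with $\varepsilon=0$. By (10), none of the points $x^*+t(z+k)$ is in $R(\partial f)$. With $K=\{0\}$, the choice $\tau=2r$ gives (i) and the choice $\tau=+\infty$ gives (ii).

For (iii), choose $\tau$ with $x^*+3\tau B^*\subseteq V$, and put $r=\tau\sigma$. Given a non-empty compact set $K'\subseteq rB^*$, use $K=K'/\tau$. Then $x^*+\tau z+K'\subseteq V\setminus R(\partial f)$. Every probability measure with compact support gives positive mass to some compact set of diameter at most $r$. That set is contained in a translate of $V\setminus R(\partial f)$, which therefore is not Haar null. $\square$

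**Corollary 3.** *Let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $x^*\in\operatorname{int}\operatorname{dom}f^*$. Suppose that for arbitrarily large $\rho$ there is a weakly compact set $W_\rho\subseteq X$ with*
$$\{x^*+v:\|v\|=\rho,\ |v|\le1\text{ on }W_\rho\}\subseteq R(\partial f).$$
*Then $\operatorname{dom}f^{**}\subseteq X$. Consequently $\operatorname{int}R(\partial f)=\operatorname{int}\operatorname{dom}f^*$, and $f-y^*$ has weakly compact sublevel sets for every $y^*$ in this set.*

**Proof.** Each $x^{**}\in\operatorname{dom}f^{**}$ lies in $\partial_\varepsilon f^*(x^*)$ for some $\varepsilon$. Theorem 2(ii), with $m=0$ and $W=\rho W_\rho$, gives $d(x^{**})\le\kappa\varepsilon/\rho$ for arbitrarily large $\rho$. Hence $x^{**}\in X$.

For $y^*\in\operatorname{int}\operatorname{dom}f^*$, the sublevel sets of $f-y^*$ are bounded, closed and convex, and their weak\* closures lie in $\operatorname{dom}f^{**}\subseteq X$. So they are weakly compact, and $f-y^*$ attains its minimum. $\square$

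*Remark 2.* Several known results are special cases. Let $f=\delta_C$ with $C$ bounded, closed and convex, let $x^*=0$, and let $S$ be the unit sphere. Then $\partial f^*(0)$ is the weak\* closure of $C$, and Theorem 2(i) gives James's theorem and the corresponding quantitative estimate of [4]. Corollary 3 applies when $R(\partial f)=X^*$, as in [12], [14] and [19]. It also applies when $R(\partial f)$ has a Mackey interior point, the assumption studied in [6].

Three examples mark the limits of these results.

*Example 1 (the set $S$ must be bounded).* Let $X$ be separable and non-reflexive. By James's theorem, some $u\in X^*$ of norm one does not attain its norm. The function $\varphi_0(v)=\|v+u\|-1$ therefore has no subgradient in $X$ at $0$. Let $(x_n)_{n\ge1}$ be dense in $B$, put $\psi(v)=\max_n\{2\langle v,x_n\rangle-n\}$, and define $f$ by $f^*=\max\{\varphi_0,\psi\}$. Since $f^*$ is $2$-Lipschitz, $\operatorname{dom}f\subseteq2B$.

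Near $0$ we have $f^*=\varphi_0$, so $0\notin R(\partial f)$. Given $v\ne0$, choose $n$ with $2\langle v,x_n\rangle>\|v\|$. For all large $t$ we have $\psi(tv)>t\|v\|\ge\varphi_0(tv)$, so some $2x_i$ belongs to $\partial f^*(tv)$. Thus every ray from $0$ eventually lies in $R(\partial f)$. In particular, the segments in Corollary 2(i) cannot in general be replaced by a ray.

*Example 2 (the constant $2$ is optimal; compare [4]).* Let $X$ be the space of continuous functions on $[0,\omega_1]$ that vanish at the first uncountable ordinal $\omega_1$. Then $X^*=\ell^1([0,\omega_1))$ and $X^{**}=\ell^\infty([0,\omega_1))$. Let $f$ be the indicator function of $\{x:0\le x\le1\}$, so that $f^*(v)=\sum_\xi\max\{v(\xi),0\}$.

The constant function $\mathbf 1$ belongs to $\partial f^*(0)$. Since each $x\in X$ is eventually zero, $d(\mathbf 1)=1$. For any $v\in X^*$, the countable set $\{v>0\}$ lies in some $[0,\xi]$ with $\xi<\omega_1$. Its characteristic function belongs to $\partial f^*(v)$ and is within $1/2$ of $\frac12\mathbf 1_{[0,\xi]}\in X$. So equality holds in Theorem 2(i) with $m=1/2$.

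*Example 3 (finite-dimensional sections can have holes).* Let $X$ be non-reflexive. Let $E\subseteq X^*$ be a finite-dimensional subspace with a Euclidean norm $|\cdot|$, and let $Q\subseteq E$ be non-empty and closed. Let $X_0$ be the annihilator of $E$ in $X$. Choosing a complement of $X_0$ identifies $X^*$ with $X_0^*\times E$. As $X_0$ is non-reflexive, we can take $\varphi_0$ on $X_0^*$ as in Example 1. Define $f$ by
$$f^*(v,e)=\max\Big\{\varphi_0(v)+|e|^2,\ \sup_{q\in Q}\big(|e|^2-|e-q|^2\big)\Big\}.$$
The second entry is a finite convex function of $e$ alone, so its subgradients lie in $X$. It is active at $(0,e)$ when $e\in Q$. When $e\notin Q$, the function $f^*$ coincides with the first entry near $(0,e)$, and so has no subgradient in $X$ at that point. Hence $R(\partial f)\cap E=Q$.

## 4 Exactness of the Brézis–Haraux approximation for a function composed with a linear mapping

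We return to the first inclusion in (1). The next theorem shows that if it is strict, then the set of exceptions is large in several senses.

**Theorem 3.** *Let $A:X\to Y$ be a linear continuous mapping between Banach spaces. Let $f:Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous with $f\circ A$ proper, and assume $(CQ)$. Put*
$$V=\operatorname{int}A^*(R(\partial f)),\qquad\Delta=V\setminus R(\partial(f\circ A)).$$
*The following statements are equivalent.*

*(i) $\operatorname{int}R(\partial(f\circ A))=\operatorname{int}A^*(R(\partial f))$.*

*(ii) $\Delta$ contains no segment of positive length.*

*(iii) $\Delta$ is bounded and $\operatorname{cl}\Delta\subseteq V$.*

*(iv) $\Delta$ is Haar null.*

*(v) For every $x^*\in V$, each minimizing sequence of $f\circ A-x^*$ has a weakly convergent subsequence.*

**Proof.** Write $F=f\circ A$. By Proposition 2, $R(\partial F)\subseteq A^*(R(\partial f))$, so (i) means that $\Delta=\emptyset$. Thus (i) implies (ii), (iii) and (iv). Also $F^*(A^*y^*)\le f^*(y^*)$ for all $y^*\in Y^*$, whence $V\subseteq\operatorname{int}\operatorname{dom}F^*$.

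Suppose that $x^*\in\Delta$. Since $V$ is open, Corollary 2(i) and Corollary 2(iii), applied to $F$, show that (ii) and (iv) fail.

Suppose that (iii) holds nevertheless. Take a segment $J$ with endpoint $x^*$ that misses $R(\partial F)$ and is longer than the diameter of $\Delta$. The set $J\cap V=J\cap\Delta=J\cap\operatorname{cl}\Delta$ is non-empty, open and closed in $J$. Hence $J\subseteq\Delta$, a contradiction. So (i)–(iv) are equivalent.

If (i) holds and $x^*\in V$, then Corollary 1, applied to a small sphere around $x^*$, gives $\partial F^*(x^*)\subseteq X$. Now (v) follows from Remark 1(b). Conversely, (v) and the weak lower semicontinuity of $F$ give $V\subseteq R(\partial F)$. $\square$

*Remark 3.* The equivalence of (i) and (v) also follows from the theorem of Moors and White quoted in the introduction. The new conditions are (ii), (iii) and (iv).

Let $g,h:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, with intersecting domains. For $Y=X\times X$, $Ax=(x,x)$ and $f(x,y)=g(x)+h(y)$, we have $A^*(R(\partial f))=R(\partial g)+R(\partial h)$, and $(CQ)$ reads

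$$(CQ^s)\qquad\operatorname{epi}g^*+\operatorname{epi}h^*\ \text{ is weak}^*\text{ closed in }X^*\times\mathbb R .$$

Theorem 3 then takes the following form.

**Corollary 4.** *Let $g,h$ be as above and assume $(CQ^s)$. Put $V=\operatorname{int}(R(\partial g)+R(\partial h))$. Either $\operatorname{int}R(\partial g+\partial h)=V$, or the set $V\setminus R(\partial g+\partial h)$ has all of the following properties: it contains a segment of positive length, it is not Haar null, and it is unbounded or its closure meets $\operatorname{bd}V$.*

*Remark 4.* In Theorem 3, "Haar null" cannot be replaced by "nowhere dense". Take $X=\ell^1$ and $g=h=\delta_B$. Condition $(CQ^s)$ holds because $\operatorname{epi}g^*=\operatorname{epi}h^*$ is a weak\* closed convex cone. The ranges of $\partial g$, $\partial h$ and $\partial(g+h)$ all equal the set of norm attaining elements of $\ell^\infty$. This set contains the dense open set $\{v:\limsup_n|v_n|<\|v\|\}$, so $V=\ell^\infty$. Thus $\Delta$ is nowhere dense. It is non-empty, since it contains $(1-1/n)_{n\ge1}$.

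## 5 Applications

We consider the two problems treated in [1, Section 5], both in an arbitrary Banach space.

### 5.1 Existence of a solution to an optimization problem

Theorem 3 of [1] asserts that $(CQ^s)$ and $0\in\operatorname{int}(R(\partial g)+R(\partial h))$ imply that $g+h-x^*$ attains its minimum for all $x^*$ near $0$. The argument given there produces a minimizer in $X^{**}$, and the assertion fails in every non-reflexive space.

To see this, let $u\in X^*$ have norm one and not attain it. Let $g=\|\cdot\|$, and let $h$ be the indicator function of $\{x:\langle u,x\rangle=1\}$. Then $(CQ^s)$ holds because $g$ is continuous, and $R(\partial g)+R(\partial h)\supseteq B^*$. However, $g+h$ has no minimizer.

The following criterion needs neither reflexivity nor convexity.

**Theorem 4.** *Let $F:X\to\overline{\mathbb R}$ be proper and weakly sequentially lower semicontinuous. Suppose there is $r>0$ such that, for every $v\in X^*$ of norm one, $F-tv$ attains its minimum for some $t\in(0,r]$. Then $F$ attains its minimum, and every minimizing sequence has a subsequence converging weakly to a minimizer.*

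**Proof.** The function $F$ has a continuous affine minorant, so its convex lower semicontinuous envelope $f$ is proper and $f^*=F^*$. A minimizer of $F-y^*$ also minimizes $f-y^*$. Hence $R(\partial f)\cap rB^*$ meets every ray from $0$. By Theorem 2, $0\in\operatorname{int}\operatorname{dom}f^*$ and $\partial f^*(0)\subseteq X$.

Since $f\le F$ and $\inf f=\inf F$, a minimizing sequence of $F$ is also one of $f$. By Remark 1(b) it has a weakly convergent subsequence, and the limit minimizes $F$. $\square$

This gives a substitute for the statement from [1]. Let $g,h$ be as in Corollary 4, and suppose that $g+h-x^*$ attains its minimum whenever $\|x^*\|=r$, for one fixed $r>0$. By Corollary 1 and Proposition 2,
$$\min_{x\in X}\{g(x)+h(x)-\langle x^*,x\rangle\}=\max_{v\in X^*}\{-g^*(v)-h^*(x^*-v)\}\qquad\text{whenever }\|x^*\|\le r,$$
with both extrema attained. So, under $(CQ^s)$, the locally stable total Fenchel duality of [1] is equivalent to primal attainment on a single sphere centered at the origin.

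### 5.2 Existence of a solution to a complementarity problem

Let $C\subseteq X$ be a closed convex cone with dual cone $C^*$. Let $g:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous with $C\cap\operatorname{dom}g\ne\emptyset$. For $q\in X^*$, consider the problem of finding $x\in X$ for which there is $x^*\in X^*$ with

$$(CP_q)\qquad x\in C,\qquad x^*\in C^*,\qquad\langle x^*,x\rangle=0,\qquad x^*+q\in\partial g(x).$$

**Theorem 5.** *Assume that $g$ and $\delta_C$ satisfy $(CQ^s)$, and let $U\subseteq X^*$ be bounded and open. If $(CP_q)$ has a solution for every $q\in\operatorname{bd}U$, then its solution set is non-empty and weakly compact for every $q\in U$.*

**Proof.** For $x\in C$ one has $\partial\delta_C(x)=\{v\in-C^*:\langle v,x\rangle=0\}$. So $x$ solves $(CP_q)$ exactly when $q\in\partial g(x)+\partial\delta_C(x)$. By Proposition 2, this means that $q\in\partial(g+\delta_C)(x)$. The solution set is therefore $X\cap\partial(g+\delta_C)^*(q)$, and the conclusion follows from Corollary 1. $\square$

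## References

1. Boţ, R.I., Grad, S.-M., Wanka, G. – Brézis–Haraux-type approximation of the range of a monotone operator composed with a linear mapping, Faculty of Mathematics, Chemnitz University of Technology.
2. Boţ, R.I., Wanka, G. – A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces, Nonlinear Analysis 64 (2006), 2787–2804.
3. Brézis, H., Haraux, A. – Image d'une somme d'opérateurs monotones et applications, Israel Journal of Mathematics 23 (1976), 165–186.
4. Cascales, B., Kalenda, O.F.K., Spurný, J. – A quantitative version of James's compactness theorem, Proceedings of the Edinburgh Mathematical Society 55 (2012), 369–386.
5. Cascales, B., Orihuela, J., Pérez, A. – One-side James' compactness theorem, arXiv:1508.00496.
6. Delbaen, F., Orihuela, J. – On the range of the subdifferential in non reflexive Banach spaces, Journal of Functional Analysis 281 (2021).
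7. Gossez, J.-P. – Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, Journal of Mathematical Analysis and Applications 34 (1971), 371–395.
8. Hunt, B.R., Sauer, T., Yorke, J.A. – Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bulletin of the American Mathematical Society 27 (1992), 217–238.
9. James, R.C. – Weakly compact sets, Transactions of the American Mathematical Society 113 (1964), 129–140.
10. James, R.C. – Reflexivity and the sup of linear functionals, Israel Journal of Mathematics 13 (1972), 289–300. (Background for the construction in Section 3.)
11. Matoušková, E., Stegall, C. – A characterization of reflexive Banach spaces, Proceedings of the American Mathematical Society 124 (1996), 1083–1090. (An earlier link between non-reflexivity and translates of compact sets; compare Corollary 2(iii).)
12. Moors, W.B. – Weak compactness of sublevel sets, Proceedings of the American Mathematical Society 145 (2017), 3377–3379.
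13. Moors, W.B., White, S.J. – James' weak compactness theorem: an exposition, arXiv:1705.06406.
14. Orihuela, J., Ruiz Galán, M. – A coercive James's weak compactness theorem and nonlinear variational problems, Nonlinear Analysis 75 (2012), 598–611.
15. Pennanen, T. – On the range of monotone composite mappings, Journal of Nonlinear and Convex Analysis 2 (2001), 193–202.
16. Phelps, R.R. – Lectures on maximal monotone operators, Extracta Mathematicae 12 (1997), 193–230.
17. Pryce, J.D. – Weak compactness in locally convex spaces, Proceedings of the American Mathematical Society 17 (1966), 148–155.
18. Riahi, H. – On the range of the sum of monotone operators in general Banach spaces, Proceedings of the American Mathematical Society 124 (1996), 3333–3338.
19. Saint Raymond, J. – Weak compactness and variational characterization of the convexity, Mediterranean Journal of Mathematics 10 (2013), 927–940.
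20. Simons, S. – A convergence theorem with boundary, Pacific Journal of Mathematics 40 (1972), 703–708.
21. Zălinescu, C. – *Convex analysis in general vector spaces*, World Scientific, 2002.
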